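# Rounding Fractional Assignments to Perfect Matchings, with Error Governed by the Euclidean Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be a fractional perfect matching of a bipartite graph with $n$ vertices on each side, and let $Q=\sum_{ij}(x^*_{ij})^2$, so that $1\le Q\le n$. Given poly$(n)$ linear functions with coefficients in $[-1,1]$, we round $x^*$ to a *perfect* matching in its support while changing each function by $\tilde O(\sqrt n+Q)$. The rounding procedure of Arora, Frieze and Kaplan, like its successors, may leave vertices unmatched.

If $s$ vertices on each side may stay unmatched, our error is $\tilde O(\sqrt n+s+Q/\sqrt{s+1})$. The best earlier bound has $n$ in place of $Q$. In particular, the best purely additive error falls from $\tilde O(n^{2/3})$ to $\tilde O(\sqrt n+Q^{2/3})$. We show that these bounds are optimal up to logarithmic factors. The procedure is deterministic. It takes polynomial time in a real-arithmetic model with exact eigenvector computations.

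## 1 Introduction

An assignment of $n$ rows to $n$ columns is an integral solution of the system

$$\sum_j x_{ij}=1\quad\forall i\in[n],\qquad \sum_i x_{ij}=1\quad\forall j\in[n],\qquad x\ge 0. \tag{1}$$

A real solution is a *fractional perfect matching*. If the equations are relaxed to "$\le$", it is a *fractional matching*. Usually only the edges of a given bipartite graph $G$ may be used. In the *Assignment Problem with Extra Constraints* (APEC) of Arora, Frieze and Kaplan [AFK02], we also require $a_kx\ge b_k$ for $k\in[K]$, where $a_kx$ denotes a dot product. We scale each $a_k$ so that its coefficients lie in $[-1,1]$.

APEC is NP-hard, so one computes a fractional solution $x^*$ and rounds it. Suppose that $K=\mathrm{poly}(n)$. Independent rounding [RT87] changes each $a_kx^*$ by only $\tilde O(\sqrt n)$, where $\tilde O$ hides powers of $\log n$, but it destroys (1). The main theorem of [AFK02] (their Theorem 1.3) rounds $x^*$ to a matching $x$ with $n-o(n)$ edges such that

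$$a_kx\ \ge\ (1-o(1))\,b_k-\tilde O(\sqrt n)\qquad\forall k\in[K]. \tag{2}$$

Two things are lost here. Some rows remain unassigned, and the factor $1-o(1)$ may cost as much as $n/\mathrm{polylog}(n)$. Some loss is unavoidable. If $G$ is a single cycle and $x^*=1/2$ on every edge, then both perfect matchings of $G$ are far from $x^*$.

This paper shows that the loss is controlled by one number,

$$Q=\|x^*\|^2=\sum_{ij}(x^*_{ij})^2\in[1,n].$$

We round every $x^*$ to a perfect matching of $G$, with no multiplicative loss and with additive error $\tilde O(\sqrt n+Q)$. For $Q\le\sqrt n$ we therefore satisfy (1) exactly and, up to logarithms, are as accurate as independent rounding. No density or expansion is assumed of $G$. For all values of $Q$ we determine, up to logarithms, how the error trades against the number of unassigned rows.

### 1.1 Related Work

The closest work is that of Chekuri, Vondrák and Zenklusen [CVZ11], who sharpened (2). They sample a matching with expectation $(1-\gamma)x^*$ that obeys Chernoff bounds with a factor $\Theta(\gamma)$ in the exponent. Bansal [B19] obtained a comparable result by combining iterated and randomized rounding. For general coefficients and $K=\mathrm{poly}(n)$, these tail bounds give a deviation of $\tilde O(\sqrt{n/\gamma})$. With about $s=\gamma n$ unassigned rows, the total additive error is thus $\tilde O(s+n/\sqrt s)$, which is at best $\tilde O(n^{2/3})$. These bounds do not improve when the entries of $x^*$ are small, and they are trivial for perfect matchings.

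Other results restrict the constraints. Gandhi et al. [GKPS06] preserve (1) exactly and obtain concentration on the edges at a single vertex. For few constraints, Grandoni et al. [GRSZ14] incur a loss of $O(K^2)$. Hogan, Scott and Tsarev [HST26] prove an $O(K^2)$ bound for the uniform fractional matching of $K_{n,n}$. Balasubramanian, Kalyanasundaram and Velauthapillai [BKV26] achieve logarithmic error for nonnegative constraints with disjoint supports, with a matching that need not be perfect. They also report recent manuscripts that reduce the loss in [GRSZ14] to $O(K)$.

In regular graphs and hypergraphs of large degree and small codegree, the nibble method gives almost perfect matchings with small relative error on many weight functions; see Ehard, Glock and Joos [EGJ20].

**Earlier techniques that we use.** We find directions of movement by counting dimensions, as in Beck and Fiala [BF81]. Paths through vertices of degree two play a similar role in [GRSZ14, HST26]. The idea of paying for variance with a concave function of the fractional solution appears in [B19]. Choosing a direction deterministically, by a trace bound for an exponential potential, follows Levy, Ramadas and Rothvoss [LRR17].

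Our correction map is a linearization of matrix scaling [Si64], and our shrinking reserve of rows is in the spirit of iterative absorption [KKO15]. Section 3 combines digit-by-digit rounding along trails [GPST92, D06] with the breakpoints of [AFK02]. The lower bound uses Hadamard matrices in the classical way [Sp85]. The new ingredients are the potentials of Sections 2.1 and 2.2, which limit the mass that gets trapped in long alternating paths.

### 1.2 Rounding in Terms of the Norm

Throughout, $n\ge2$, $x^*$ is a fractional perfect matching, and $Q=\|x^*\|^2$. The vectors $a_1,\dots,a_K$ are part of the input and have coefficients in $[-1,1]$. We write

$$\Lambda=\ln(2K),\qquad \mathrm{err}(x)=\max_k|a_kx-a_kx^*|.$$

"Polynomial time" means polynomial in $n$ and $K$ in the real-arithmetic model. In this model logarithms, exponentials, integer parts and eigenvectors of symmetric matrices are computed exactly.

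**Theorem 1.1** *A deterministic polynomial-time algorithm finds a perfect matching $x$ in the support of $x^*$ with*

$$\mathrm{err}(x)=O\big(\sqrt{n\Lambda}\,\log n+Q\log^2n\big).$$

**Theorem 1.2** *Each of the following matchings can be found in the support of $x^*$ in deterministic polynomial time.*

*(a) For any integer $s\ge0$, a matching $x$ with at least $n-s$ edges and*

$$\mathrm{err}(x)=O\Big(\sqrt{n\Lambda}\,\log n+s+Q\log^2n\,\sqrt{\Lambda/(s+1)}\Big).$$

*(b) For any $\gamma\in[\sqrt{\Lambda/n},1]$, a matching $x$ such that, for some $\gamma'\in[0,\gamma]$,*

$$\max_k|a_kx-(1-\gamma')a_kx^*|=O\Big(\sqrt{(n+Q/\gamma)\Lambda}\,\log n\Big).$$

**Theorem 1.3** *Let $r,\Delta\ge2$ be powers of two, and let $n=r\Delta$. There are a fractional perfect matching $x^*$, with entries at most $1/\Delta$ and $r/2\le Q\le r$, and $K\le2n$ vectors $a_k$ with the following property. Every matching $x$ with exactly $n-s$ edges in the support of $x^*$ satisfies*

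$$\mathrm{err}(x)\ \ge\ \max\Big\{\sqrt{n/2},\ s,\ \frac{r}{8\sqrt{s+1}}\Big\}.$$

**Remarks** (for $K=\mathrm{poly}(n)$):

(i) If all entries of $x^*$ are at most $1/\Delta$, then $Q\le n/\Delta$. So every $\Delta$-regular bipartite graph has a perfect matching that carries a $1/\Delta$ share of each $a_k$, up to $\tilde O(\sqrt n+n/\Delta)$.

(ii) Taking $s=\lceil Q^{2/3}\rceil$ gives error $\tilde O(\sqrt n+Q^{2/3})$. If $G=K_{n,n}$, the matching can be completed to a perfect one within the same bound. On the instances of Theorem 1.3, every matching has error $\Omega(\sqrt n+Q^{2/3})$. Thus we beat the exponent $2/3$ whenever $Q\le n^{1-\Omega(1)}$. For $Q=\Theta(n)$ we do not beat it, and no procedure can.

(iii) Add the all-ones vector to the $a_k$ in order to count edges. Theorem 1.2(b) with $\gamma=1/\log n$ then gives (2) for every $x^*$. More generally, the additive error remains $\tilde O(\sqrt n)$ down to $\gamma=\max\{Q/n,\sqrt{\Lambda/n}\}$. The earlier bounds require $\gamma\ge1/\mathrm{polylog}(n)$ for this error.

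(iv) We do not match the nearly linear or parallel running times of [AFK02], or its finer bound for nonnegative coefficients. Also, our procedure must know the $a_k$.

## 2 Rounding Procedure: Perfect Matchings

We measure the distance of a fractional matching $y$ from integrality by

$$V(y)=\sum_{ij}y_{ij}(1-y_{ij}).$$

The procedure has two phases. The first, called *reduction*, makes $V$ small.

**Theorem 2.1** *In deterministic polynomial time one can find a fractional perfect matching $y$ in the support of $x^*$ with $\mathrm{err}(y)=O(\sqrt{n\Lambda}\log n)$ and $V(y)=O(Q\log^2n)$.*

The second phase finds a perfect matching $x$ in the support of $y$ that maximizes $xy$. Since $y$ is a convex combination of such matchings, $xy\ge\|y\|^2=n-V(y)$. Hence

$$\|x-y\|_1=2(n-xy)\le2V(y), \tag{3}$$

and Theorem 1.1 follows. The rest of this section proves Theorem 2.1.

The reduction maintains a fractional perfect matching $y$ and a set $P$ of *passive* rows. The other rows are *active*. At first $y=x^*$ and all rows are passive. We activate rows one at a time and push the active entries towards $0$ or $1$, while rescaling the passive entries to keep (1). We shall see that the passive rows can absorb any small change that obeys $\tilde O(Q)$ linear conditions. So only $\tilde O(Q)$ degrees of freedom are ever stuck. A random new row seldom collides with these, and consequently the stuck part grows slowly.

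**Notation:** We may assume that $n$ is large and $\Lambda\le n$, since otherwise any perfect matching in the support will do. Put

$$\lambda=\frac1{\ln n},\quad \eta=\frac{\lambda}{2560},\quad L=\frac{12}{\lambda},\quad \kappa=\frac{48}{\eta\lambda},\quad J=\lceil\log_2n\rceil+1,\quad B=2J+3.$$

Unmarked norms are Euclidean, and matrices are treated as vectors when we take norms. The *mean increase* of a function $\Gamma$ along $d$ is $\frac12\big(\Gamma(y+d)+\Gamma(y-d)\big)-\Gamma(y)$.

### 2.1 The passive rows

Let $t_j=\sum_{i\in P}y_{ij}$ be the passive mass of column $j$. In this subsection $j$ ranges over the columns with $t_j>0$. Let $\pi_j\in\mathbb R^P$ be the probability vector given by $\pi_j(i)=y_{ij}/t_j$. Define

$$F=\sum_jt_j\|\pi_j\|^2,\qquad S=\sum_jt_j^2\|\pi_j\|^2=\sum_{i\in P}\sum_jy_{ij}^2,\qquad \Phi=(1+\lambda)F-\lambda S.$$

These depend only on the passive entries, and $S\le F\le\Phi$. Initially all three equal $Q$.

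**Lemma 2.2** *Let $m=|P|\ge1$. Activating a uniformly random passive row increases $\Phi$ by at most $\lambda\Phi/m$ in expectation.*

**Proof.** The expected decrease of $S$ is $S/m$. So it suffices to show that $F$ does not increase in expectation.

Fix a column, drop its index, and let $q=\|\pi\|^2$. If $q=1$, its term $tq$ cannot increase. Otherwise, activating row $i$ changes this term by

$$t\,\frac{q-\pi(i)^2}{1-\pi(i)}-tq\ =\ t\,\pi(i)\,\frac{q-\pi(i)}{1-\pi(i)}\ \le\ t\,\pi(i)\,\frac{q-\pi(i)}{1-q}.$$

The inequality holds for either sign of $q-\pi(i)$. The right side sums to zero over $i$. ∎

The next lemma describes how the passive rows respond when we ask to change each $t_j$ by $\tau_j$.

**Lemma 2.3** *One can compute a linear map $\tau\mapsto R(\tau)$, whose values are matrices supported on the positive passive entries of $y$, and a subspace $\mathcal T$ of codimension at most $4F/\eta$, such that:*

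*(a) $\|R(\tau)\|_1\le B\|\tau\|_1$ for every $\tau$.*

*(b) If $\tau\in\mathcal T$, then $R(\tau)$ has column sums $\tau_j$ and row sums $0$.*

*(c) If $\tau\in\mathcal T$, $|\tau_j|\le t_j/2$ for all $j$, and $y\pm R(\tau)\ge0$, then the mean increase of $\Phi$ along $R(\tau)$ is at most*

$$40\eta\,\Big\|\sum_j\tau_j\pi_j\Big\|^2-\frac\lambda2\sum_j\tau_j^2\|\pi_j\|^2 .$$

**Proof.** The matrix $T=\sum_jt_j\pi_j\pi_j^{\mathsf T}$ is symmetric, positive semidefinite and nonnegative. Its row sums are $1$ and its trace is $F$. So at most $2F$ of its eigenvalues exceed $1/2$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with eigenvalue at most $1/2$. Define

$$f=\sum_j\tau_j\pi_j,\qquad \sigma=\sum_{l=0}^{J-1}T^lf+\sum_{l\ge J}T^l\Pi f,\qquad \rho_j(i)=y_{ij}(\sigma_i-\pi_j\sigma).$$

Column $j$ of $R(\tau)$ is $\tau_j\pi_j-\rho_j$. For $i\in P$ let

$$\beta_i=\sum_jy_{ij}\big(\pi_j(i)+\|\pi_j\|^2\big),$$

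and note that $\sum_i\beta_i=2F$. Let $\mathcal T$ consist of those $\tau$ for which $\Pi f=f$ and $\sigma_i=0$ whenever $\beta_i>\eta$. Its codimension is at most $2F+2F/\eta\le4F/\eta$.

(a) The matrix $T$ does not increase $\ell_1$ norms. The infinite sum in $\sigma$ has $\ell_1$ norm at most $\sqrt n\,2^{1-J}\|f\|\le\|f\|_1$. Hence $\|\sigma\|_1\le(J+1)\|\tau\|_1$. Also $\sum_j\|\rho_j\|_1\le2\|\sigma\|_1$, and (a) follows.

(b) Each $\rho_j$ sums to zero, which gives the column sums. For $\tau\in\mathcal T$ we have $(I-T)\sigma=f$ and $\|\sigma\|\le2\|f\|$. Row $i$ of $R(\tau)$ sums to $f_i-\sigma_i+(T\sigma)_i=0$.

(c) Let $X=\sum_j\|\rho_j\|^2/t_j$. Since $(\pi_j\sigma)^2\le\sum_i\pi_j(i)\sigma_i^2$, we have

$$X\le2\sum_{i,j}y_{ij}\pi_j(i)\sigma_i^2+2\sum_jt_j\|\pi_j\|^2(\pi_j\sigma)^2\le2\sum_i\beta_i\sigma_i^2\le2\eta\|\sigma\|^2\le8\eta\|f\|^2 .$$

At $y\pm R(\tau)$, column $j$ contributes to $F$ the amount

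$$\frac{\|(t_j\pm\tau_j)\pi_j\mp\rho_j\|^2}{t_j\pm\tau_j}=(t_j\pm\tau_j)\|\pi_j\|^2\mp2\pi_j\rho_j+\frac{\|\rho_j\|^2}{t_j\pm\tau_j}.$$

So the mean increase of $F$ is at most $2X$. The mean increase of $S$ is

$$\sum_j\|\tau_j\pi_j-\rho_j\|^2\ \ge\ \frac12\sum_j\tau_j^2\|\pi_j\|^2-X,$$

where we used $t_j\le1$. Finally, $2(1+\lambda)X+\lambda X\le5X\le40\eta\|f\|^2$. ∎

### 2.2 The active rows

Let $H$ be the graph formed by the entries of active rows that lie strictly between $0$ and $1$. No row has degree one in $H$. A column $j$ of degree one is called a *leaf*, and it has $t_j>0$.

Partition the edges of $H$ into *threads* by joining any two edges that meet at a vertex of degree two. A thread is either a cycle that forms a component of $H$, or a path whose two ends (which may coincide) have degree different from two. Let $N$ be the number of threads. For a thread $\theta$ let $V(\theta)=\sum_{e\in\theta}y_e(1-y_e)$. We call $\theta$ *short* if $V(\theta)\le L$.

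We measure the collisions between active rows by

$$Z=\sum_j\ \sum_{i<i',\ \ i,i'\notin P}y_{ij}\,y_{i'j}.$$

**Lemma 2.4** *(a) $\sum_jt_j(1-t_j)\le3N/2$.*

*(b) $\sum_\theta V(\theta)=\sum_jt_j(1-t_j)+2Z$.*

*(c) If $m=|P|\ge1$, activating a uniformly random passive row increases $Z$ by at most $3N/(2m)$ in expectation.*

**Proof.** (a) A column with $0<t_j<1$ belongs to $H$. At most $2N$ columns are ends of threads, and each contributes at most $1/4$. Every other column of $H$ has degree two.

Suppose that a thread has $c\ge1$ columns of degree two. Between them lie at least $c-1$ rows of degree two, and these rows put all their mass on the $c$ columns. So the values $t_j$ of these columns sum to at most $1$. The total is at most $N/2+N$.

(b) The active entries of column $j$ sum to $1-t_j$. Therefore

$$2Z=\sum_j\Big((1-t_j)^2-\sum_{i\notin P}y_{ij}^2\Big), \tag{4}$$

whereas $\sum_\theta V(\theta)=\sum_j\big((1-t_j)-\sum_{i\notin P}y_{ij}^2\big)$. Subtracting gives (b).

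(c) Activating row $i$ adds $\sum_jy_{ij}(1-t_j)$ to $Z$. The average over $i\in P$ is $\frac1m\sum_jt_j(1-t_j)$, and (a) applies. ∎

We now describe the directions in which $y$ may move. Let $\chi_\theta$ be alternately $+1$ and $-1$ along the thread $\theta$, and zero elsewhere. Since $H$ is bipartite, $\chi_\theta$ sums to zero at every vertex of degree two.

For a vector $z$ indexed by the short threads, put $\chi(z)=\sum_\theta z_\theta\chi_\theta$. If $j$ is a leaf with edge $e$, let $\tau_j(z)=-\chi(z)_e$. For all other columns let $\tau_j(z)=0$. Define

$$d(z)=\chi(z)+R(\tau(z)).$$

Call $z$ *admissible* if $\tau(z)\in\mathcal T$ and $\chi(z)$ sums to zero at every vertex of degree at least three. By Lemma 2.3(b), all row and column sums of $d(z)$ are then zero.

**Lemma 2.5** *The admissible vectors form a space of dimension greater than $N/8$, provided that*

$$N>16Z/L+32F/\eta. \tag{5}$$

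**Proof.** By Lemma 2.4, at most $(3N/2+2Z)/L$ threads are not short. There are at most $2N$ thread ends, so at most $2N/3$ vertices have degree three or more. As $L\ge18$, the dimension is at least

$$N-\frac{3N/2+2Z}{L}-\frac{2N}3-\frac{4F}\eta\ \ge\ \frac N4-\frac{2Z}L-\frac{4F}\eta\ >\ \frac N8.\qquad∎$$

### 2.3 The reduction phase

Let $h(p)=-p\ln p-(1-p)\ln(1-p)$, and define

$$\mathcal E(y)=\sum_{ij}\big(2L\,h(y_{ij})+4B^2y_{ij}(1-y_{ij})\big).$$

In each row the values $h(y_{ij})$ sum to at most $1+\ln n$. Hence

$$0\le\mathcal E(y)\le W,\qquad\text{where } W=2Ln(1+\ln n)+4B^2n=O(n\log^2n).$$

Let $\alpha=\sqrt{\Lambda/(32W)}\le1$, and put

$$U(y)=\frac1\Lambda\ln\sum_k\Big(e^{\alpha a_k(y-x^*)}+e^{-\alpha a_k(y-x^*)}\Big)\ \ge\ \frac{\alpha}{\Lambda}\,\mathrm{err}(y).$$

Finally, let $\omega_m=\prod_{l=m+1}^n(1+2\lambda/l)^{-1}$, which lies in $[e^{-4},1]$. Our potential is

$$\Psi(y,P)=U+\frac{\mathcal E}W+\frac{\omega_{|P|}}Q\Big(\Phi+\frac Z\kappa\Big).$$

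All its terms are nonnegative, and initially $\Psi\le3$. Set $\xi=n^{-5}$ and $\delta=\xi/(2n^3)$.

REDUCE:

**Given:** The fractional perfect matching $x^*$ and the vectors $a_1,\dots,a_K$.

**Procedure:** Start with $y=x^*$ and $P=[n]$. Repeat the following steps until $P$ is empty, and then return $y$.

1. *Prune.* While some entry lies in $(0,\xi)$, take a cycle of fractional entries through it. Alternately decrease and increase the entries of the cycle at the same rate, decreasing the chosen one, until some entry becomes zero.
2. If (5) fails, *activate* the passive row that makes $\Psi$ smallest. If (5) holds, *move* $y$ as in Lemma 2.7 below.

The cycle in step 1 exists, because (1) would force a bridge in the graph of fractional entries to have an integer value.

**Lemma 2.6** *An activation does not increase $\Psi$.*

**Proof.** Since (5) fails, $3N/2\le24Z/L+48F/\eta=2\lambda Z+\kappa\lambda F$. Let $m=|P|$. By Lemmas 2.2 and 2.4(c), activating a random row increases $\Phi+Z/\kappa$ in expectation by at most

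$$\frac{\lambda\Phi+\lambda F+2\lambda Z/\kappa}{m}\ \le\ \frac{2\lambda}m\Big(\Phi+\frac Z\kappa\Big).$$

This is offset by $\omega_{m-1}=\omega_m/(1+2\lambda/m)$. The terms $U$ and $\mathcal E$ do not change. ∎

**Lemma 2.7** *Suppose that (5) holds and that all positive entries of $y$ are at least $\xi$. Then one can find a fractional perfect matching $y'$ in the support of $y$ with $\Psi(y',P)\le\Psi(y,P)-\delta^2/W$.*

**Proof.** Let $p_k$ be the fraction of the sum in $U(y)$ that comes from its $k$th term. Write $\omega=\omega_{|P|}$, and put

$$g_\theta=\sum_{e\in\theta}\Big(\frac L{y_e(1-y_e)}+4B^2\Big).$$

We compare two quadratic forms in $z$:

$$A(z)=\frac1{32W}\sum_kp_k\big(a_kd(z)\big)^2+\frac{40\eta\,\omega}Q\Big\|\sum_j\tau_j(z)\pi_j\Big\|^2,$$

$$D(z)=\frac1W\sum_\theta g_\theta z_\theta^2+\frac{\lambda\omega}{2Q}\sum_j\tau_j(z)^2\|\pi_j\|^2 .$$

The form $A$ is positive semidefinite. The form $D$ is positive definite. It is also diagonal, because each leaf lies on just one thread.

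*Choosing a direction.* First let $z$ be the unit vector of a short thread $\theta$ with $|\theta|$ edges. The thread has at most two leaves, so Lemma 2.3(a) gives $\|d(z)\|_1\le|\theta|+2B$. By Cauchy–Schwarz and $V(\theta)\le L$, we have $g_\theta\ge|\theta|^2+4B^2$. It follows that

$$(a_kd(z))^2\le2g_\theta,\qquad \Big\|\sum_j\tau_j(z)\pi_j\Big\|^2\le2\sum_j\tau_j(z)^2\|\pi_j\|^2 .$$

As $80\eta=\lambda/32$, each diagonal entry of $A$ is at most $1/16$ of the corresponding entry of $D$.

Rescale the coordinates so that $D$ is the identity. Then $A$ has trace at most $N/16$. By Lemma 2.5, its restriction to the admissible space has an eigenvalue at most $1/2$. This yields an admissible $z\ne0$ with $A(z)\le D(z)/2$. Return to the original coordinates, normalize so that $\max_\theta|z_\theta|=\delta$, and let $d=d(z)$.

The matrix $d$ is supported on positive entries of $y$, and $\|d\|_1\le\delta(n^2+Bn)\le\xi/2$. Thus $y+d$ and $y-d$ are fractional perfect matchings. Moreover $|\tau_j(z)|\le t_j/2$ and $|\alpha a_kd|\le1$ for all $j$ and $k$.

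*The mean increase along $d$.* We treat the terms of $\Psi$ in turn.

- We have $e^v\le1+v+v^2$ for $|v|\le1$, and $\ln(1+v)\le v$. So the mean increase of $U$ is at most $(\alpha^2/\Lambda)\sum_kp_k(a_kd)^2$, which is the first term of $A(z)$.
- All derivatives of $h$ of positive even order are negative. So the mean increase of $h$ at $p$ along $\varepsilon$ is at most $-\varepsilon^2/(2p(1-p))$. Apply this to the edges of the short threads, and use concavity for the passive entries. The mean increase of $\mathcal E/W$ is then at most minus the first term of $D(z)$.
- By Lemma 2.3(c), the mean increase of $\omega\Phi/Q$ is at most the second term of $A(z)$ minus the second term of $D(z)$.
- A leaf contributes nothing to $Z$, before or after the move. In any other column $t_j$ is unchanged, so its term in (4) is concave along $d$. Hence the mean increase of $Z$ is at most zero.

Altogether, the mean increase of $\Psi$ is at most $A(z)-D(z)\le-D(z)/2\le-\delta^2/W$. Take $y'$ to be the better of $y+d$ and $y-d$. ∎

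**Proof of Theorem 2.1.** An entry that is zero stays zero. So the whole run prunes at most $n^2$ cycles. Each of them changes at most $2n$ entries, by less than $\xi$ apiece.

The partial derivatives of $F$ are $2\pi_j(i)-\|\pi_j\|^2\in[-1,2]$, and $F$ is continuous where some $t_j$ vanishes. The partial derivatives of $S$, $Z$ and $U$ are also bounded by constants. Changing one entry by at most $\xi$ changes $\mathcal E/W$ by at most $h(\xi)+\xi=O(\xi\log n)$. So all pruning together raises $\Psi$ by $O(n^3\xi\log n)\le1$.

By Lemmas 2.6 and 2.7, we have $\Psi\le4$ throughout. There are $n$ activations and at most $4W/\delta^2$ moves, so the running time is polynomial.

At the end, $\mathrm{err}(y)\le4\Lambda/\alpha=O(\sqrt{n\Lambda}\log n)$. All rows are active and every $t_j$ is zero, so Lemma 2.4(b) gives

$$V(y)=2Z\le8e^4\kappa Q=O(Q\log^2n).\qquad∎$$

## 3 Rounding Procedure: Almost Perfect Matchings

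To prove Theorem 1.2 we keep the reduction phase and replace the second phase. The case $s=0$ is Theorem 1.1. The other cases follow by applying the next lemma to the output of Theorem 2.1, with $V_0=O(Q\log^2n)$.

**Lemma 3.1** *Let $y$ be a fractional perfect matching, and let $V_0\ge\max\{1,V(y)\}$. Each of the following can be found in the support of $y$ in deterministic polynomial time.*

*(a) For an integer $s\ge1$, a matching $x$ with at least $n-s$ edges and $\max_k|a_k(x-y)|=O(s+V_0\sqrt{\Lambda/s})$.*

*(b) For $\gamma\in[\sqrt{\Lambda/n},1]$, a matching $x$ with $\max_k|a_k(x-(1-\gamma')y)|=O(\sqrt{(n+V_0/\gamma)\Lambda})$ for some $\gamma'\in[0,\gamma]$.*

### 3.1 Removing one binary digit

Let $\nu_0=\lceil\log_2(2n^2)\rceil$. First round all entries down to multiples of $2^{-\nu_0}$. This removes mass at most $1/2$. Note that removing mass raises $V$ by at most the amount removed.

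We then perform the following step for $\nu=\nu_0,\dots,1$. It uses the block length $b_\nu=\lceil b\,2^{\nu/2}\rceil$, where $b\ge1$ will be chosen later. Observe that

$$\sum_\nu\frac1{b_\nu}\le\frac3b,\qquad\sum_\nu\sqrt{2^{-\nu}b_\nu}=O(\sqrt b). \tag{6}$$

HALVE:

**Given:** A fractional matching $y$ whose entries are multiples of $u=2^{-\nu}$. Call an edge $e$ *odd* if $y_e/u$ is odd.

**Procedure:**

1. At each vertex pair up the odd edges, leaving at most one unpaired. The pairs link the odd edges into open and closed trails. Divide each trail into *full* blocks of $b_\nu$ consecutive edges and at most one shorter block.
2. Choose one *breakpoint* edge in each full block and at most one in each shorter block. Subtract $u$ from every breakpoint. The remaining odd edges form *pieces* (subtrails or unbroken trails) of at most $3b_\nu$ edges each.
3. Along each piece alternately add and subtract $u$, with a starting sign chosen below.

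Closed trails have even length, so step 3 is well defined. Afterwards all entries are nonnegative multiples of $2u$. The result is again a fractional matching. Indeed, a pair of edges never raises the sum at its vertex. An unpaired edge raises it by at most $u$, and in that case the sum was an odd multiple of $u$, hence at most $1-u$.

Let $V_\nu$ be the value of $V$ at the start of the step. An odd edge has $y_e(1-y_e)\ge u/2$, so there are at most $2V_\nu/u$ odd edges. The squared lengths of the pieces therefore sum to at most $6b_\nu V_\nu/u$.

Apply Lemma 6.1 to independent uniform starting signs. As linear functions use the $a_k$, together with the gradient $(1-2y_e)_e$ of $V$ just before step 3. We obtain signs for which step 3 changes each of these functions by at most

$$\varepsilon_\nu=O\big(\sqrt{2^{-\nu}b_\nu V_\nu\Lambda}\big). \tag{7}$$

Since $V$ is concave, step 3 raises $V$ by at most $\varepsilon_\nu$. By reversing all signs if necessary, we also ensure that step 3 does not lower the total mass.

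### 3.2 Choosing the breakpoints

**Proof of Lemma 3.1(a).** Let $C$ be a large constant. If $s\ge V_0$ or $s\le C\Lambda$, the perfect matching in (3) suffices. Otherwise let $b=36V_0/s$, and take the first edge of each full block as its breakpoint.

We show by induction that $V_\nu\le3V_0$ at every step. While this holds, step $\nu$ removes mass at most $2V_\nu/b_\nu\le6V_0/b_\nu$. By (6), these amounts total at most $18V_0/b=s/2$. By (6) and (7), the $\varepsilon_\nu$ total

$$O\big(\sqrt{bV_0\Lambda}\big)=O\big(V_0\sqrt{\Lambda/s}\big),$$

which is at most $V_0$ for large $C$. So the next value of $V$ is at most $V_0+\frac12+\frac s2+V_0\le3V_0$, as required.

The final vector is an integral matching. It has lost mass at most $\frac12+\frac s2\le s$, and each $a_ky$ has changed by at most $s+\sum_\nu\varepsilon_\nu$. ∎

**Proof of Lemma 3.1(b).** Let $b=3/\gamma$. This time we make the removed mass proportional to $y$.

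In step 2, choose at most one breakpoint in each block at random, so that each edge of the block is chosen with probability exactly $1/b_\nu$. In addition, mark off $\lfloor y_e/2u\rfloor$ portions of size $2u$ in each entry, and remove each portion with probability $1/b_\nu$. These extra removals do not affect parity, so the analysis in Section 3.1 still applies.

The removed vector has expectation $y/b_\nu$. It is determined by at most $n/u$ independent choices, each of which removes mass at most $2u$. Use Lemma 6.1 to fix these choices. Then the total removed mass, and its weight under each $a_k$, are within $O(\sqrt{un\Lambda})$ of their expectations.

Put $1-\gamma'=\prod_\nu(1-1/b_\nu)$. By (6), $\gamma'\le\gamma$. The mass removed in all steps is at most $\gamma n+O(\sqrt{n\Lambda})=O(\gamma n)$.

Let $V'=C(V_0+\gamma n)$ for a large constant $C$. While $V_\nu\le V'$, the $\varepsilon_\nu$ total $O(\sqrt{V'\Lambda/\gamma})$. This is at most $V'/2$, because $\Lambda/\gamma\le\gamma n\le V'/C$. So the next value of $V$ is at most $V_0+\frac12+O(\gamma n)+V'/2\le V'$. By induction, $V_\nu\le V'$ at every step.

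Step $\nu$ multiplies each $a_ky$ by $1-1/b_\nu$, up to an additive error $\varepsilon_\nu+O(\sqrt{2^{-\nu}n\Lambda})$. Together with the initial rounding, these errors total

$$O\big(\sqrt{V'\Lambda/\gamma}+\sqrt{n\Lambda}\big)=O\big(\sqrt{(n+V_0/\gamma)\Lambda}\big).\qquad∎$$

## 4 The Lower Bound

In this section we prove Theorem 1.3. The instance is a ring of complete bipartite graphs around which half a unit of flow circulates.

Divide the rows into groups $R_l$ and the columns into groups $C_l$, each of size $\Delta$, where $l\in\mathbb Z_r$. For $i\in R_l$ set

$$x^*_{ij}=\frac1\Delta\Big(1-\frac1{2\Delta}\Big)\ \text{ if } j\in C_l,\qquad x^*_{ij}=\frac1{2\Delta^2}\ \text{ if } j\in C_{l+1},$$

and $x^*_{ij}=0$ otherwise. This satisfies (1), and $Q=r\big(1-\frac1\Delta+\frac1{2\Delta^2}\big)\in[r/2,r]$. The mass between $R_l$ and $C_{l+1}$ is exactly $1/2$.

All our vectors $a_k$ vanish outside the support of $x^*$. We may therefore assume that $x$ lies in the support and has $n-s$ edges. We use the following fact twice. If $w$ is a uniformly random row of a Hadamard matrix, then $\mathbf E[(wg)^2]=\|g\|^2$ for every vector $g$.

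*The term $s$.* The all-ones vector on the support has error $s$.

*The term $\sqrt{n/2}$.* Give each column a sign $c_j=\pm1$, so that the signs are balanced within every $C_l$. For each row $w$ of a Hadamard matrix of order $n$, include the vector with coefficients $w_ic_j$ on the support. Its value at $x^*$ is zero. Its value at $x$ is $wg$, where $g_i=\sum_jc_jx_{ij}$ and $\|g\|^2=n-s$. Hence $\mathrm{err}(x)\ge\max\{s,\sqrt{n-s}\}\ge\sqrt{n/2}$.

*The last term.* For each power of two $q\le r$, split $\mathbb Z_r$ into $q$ equal intervals $I_1,\dots,I_q$. For each row $w$ of a Hadamard matrix of order $q$, include the following vector. It equals $w_p$ on the edges from $R_l$ to $C_{l+1}$ whenever $l\in I_p$, and it is zero elsewhere. In all we have used $1+n+(2r-1)\le2n$ vectors.

Let $q$ be the least power of two that exceeds $4s$, so that $q\le8(s+1)$. If $q>r$, then $\mathrm{err}(x)\ge s\ge r/4$ and we are done.

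Otherwise let $f_l$ count the edges of $x$ from $R_l$ to $C_{l+1}$. If all vertices of $R_l\cup C_l$ are matched, then $f_l=f_{l-1}$. Only $2s$ vertices are unmatched. So on at least $q/2$ of the intervals $f_l$ is a constant integer, and on each such interval $I_p$,

$$\Big|\sum_{l\in I_p}\big(f_l-\tfrac12\big)\Big|\ \ge\ \frac r{2q}.$$

The Hadamard fact now gives

$$\mathrm{err}(x)^2\ \ge\ \frac q2\Big(\frac r{2q}\Big)^2=\frac{r^2}{8q}\ \ge\ \frac{r^2}{64(s+1)}.\qquad∎$$

## 5 Conclusion

For polynomially many constraints, rounding a fractional assignment costs the error of independent rounding plus the worst-case error for an assignment problem with about $\|x^*\|^2$ rows. Up to logarithmic factors, both costs are necessary. When solving APEC it therefore pays to start from the feasible fractional solution of least norm, which convex programming provides.

Several questions remain. Can the bound of Theorem 1.1 be reached in nearly linear time, or in parallel? Can the factors $\log n$ and $\log^2n$ be removed? When $K<n$, can $\sqrt n$ be replaced by $\sqrt K$? It would also be interesting to treat perfect matchings of nonbipartite graphs.

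## 6 A Deterministic Hoeffding Bound

For completeness we prove the standard fact used in Section 3. It combines Hoeffding's estimate [H63] with the method of conditional expectations [R88].

**Lemma 6.1** *Let $X_1,X_2,\dots$ be finitely many independent random vectors in $\mathbb R^M$, with explicitly given finite distributions and $\|X_l\|_\infty\le c_l$. In deterministic polynomial time one can choose an outcome of each so that*

$$\Big\|\sum_l(X_l-\mathbf EX_l)\Big\|_\infty\le\sqrt{2\ln(2M)\sum_lc_l^2}.$$

**Proof.** Let $Y=\sum_l(X_l-\mathbf EX_l)$ and $c^2=\sum_lc_l^2$. We may assume that $c>0$. For $\mu>0$, Hoeffding's estimate gives

$$\mathbf E\sum_{k=1}^M\big(e^{\mu Y_k}+e^{-\mu Y_k}\big)\le2Me^{\mu^2c^2/2}.$$

By independence, the conditional expectation of each term is a product that we can compute. Fix the $X_l$ one by one without increasing the conditional expectation of the sum. At the end, $\|Y\|_\infty\le\ln(2M)/\mu+\mu c^2/2$. Take $\mu=\sqrt{2\ln(2M)}/c$. ∎
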